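# Pricing the Bilateral Deadlock: The Communication Complexity of Sparse CCA for Every Energy Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse canonical correlation analysis (SCCA) seeks a pair of sparse, correlated directions in two views of the same samples. Xu, Wang and Eldar recently showed that concentrated signal energy lowers the sample size needed by one efficient algorithm, with a transition at $\alpha_u+\alpha_v=1$ for power-law signals. We show, without any hardness conjecture, that energy profiles govern the problem itself. Let the views be held by two computationally unbounded parties. For every pair of profiles, we determine how many bits they must exchange. With $m$ samples, dimension $n$ and correlation $\rho$, the answer is $n\Gamma(\rho^2m)/\rho^2$ for an explicit profile functional $\Gamma$. This holds for any number of rounds, and is tight up to factors $m^{o(1)}$ in bits and samples when $m^{\omega(1)}\le n\le\exp(m^{o(1)})$. Flat $k$-sparse signals cost $nk/\rho^2$ bits. Near the minimax sample size, power laws with rates below one allow a polynomial saving over sending a whole view exactly when $\alpha_u+\alpha_v>1$. The converse rests on a one-sided level inequality in Gaussian space that improves the hypercontractive bound by a square root.

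## I. Introduction

In SCCA, $m$ samples of two $n$-dimensional views are used to estimate canonical vectors $u,v$ with $k_u,k_v$ nonzero entries. Gao, Ma and Zhou [3] showed that about $(k_u+k_v)\log n$ samples suffice statistically, while their convex program needs $k_uk_v\log n$.

Xu, Wang and Eldar [1] trace the difficulty to a *bilateral deadlock*: neither direction is visible until the other is roughly known. Their algorithm, Bi-SEP, escapes by growing both supports from the largest entries. If $1/s_u(p)$ is the energy of the $p$ largest entries of $u$, it succeeds when
$$\rho^2m\gtrsim\Phi\log n,\qquad \Phi:=\max_t\ t\,s_u(t)s_v(t).\tag{1}$$
For power laws, $\Phi$ becomes linear in the sparsity at $\alpha_u+\alpha_v=1$.

Condition (1) is only sufficient. It does not tell us whether the deadlock, the functional $\Phi$ and the transition belong to SCCA or only to Bi-SEP. The hardness results of [3], [4] concern worst-case signals and rely on the planted clique or low-degree conjectures.

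The deadlock is a claim about information passing between views, and that information can be counted. We give one view to Alice and the other to Bob, and count the bits they exchange. Our contributions are as follows.

1. **The sample–communication tradeoff for every pair of profiles.** Theorems 1 and 2 give nearly matching bounds in high dimension. An optimal protocol selects two support sizes. The larger determines the number of samples, and the smaller determines the number of bits.
2. **Unconditional thresholds.** The line $\alpha_u+\alpha_v=1$ marks where sending a whole view stops being essentially optimal (Corollary 1). When the two largest entries are revealed, condition (1) marks where the cost falls from at least $n$ bits to $O(m\log^2n)$ (Corollary 2).
3. **A one-sided level inequality.** For probability densities of $L^2$ norm at most $e^G$, hypercontractivity bounds the inner product of their degree-$D$ Hermite components by $O(G^D)$. For even $D$, we prove that it is at least $-O(G^{D/2})$ (Proposition 1).

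We write $u_{(1)}\ge u_{(2)}\ge\cdots$ for the sorted magnitudes of $u$, $X_j$ for column $j$ of $X$, and $\wedge,\vee$ for minimum and maximum. The operator $\mathcal H_t$ keeps the $t$ entries of largest magnitude. Unindexed constants $C,c>0$ may change between occurrences.

Section II gives the model and the protocol. Section III states the results, Section IV proves them, and Sections V and VI discuss their scope. The appendices prove the supporting propositions.

## II. Algorithm

### A. Problem Setup

We use the whitened model of [1]. The rows of $(X,Y)\in\mathbb R^{m\times n}\times\mathbb R^{m\times n}$ are independent centered Gaussian vectors with
$$\Sigma_{xx}=\Sigma_{yy}=I_n,\qquad \Sigma_{xy}=\rho uv^\top,\qquad\|u\|=\|v\|=1.$$
The correlation $\rho$ and the *profiles* $(u_{(i)})$ and $(v_{(i)})$ are known. The positions and signs of the entries are unknown. Put $k=k_u\vee k_v$.

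Alice holds $X$ and Bob holds $Y$. They share randomness and may interact for any number of rounds. The cost of a protocol is the largest number of bits it ever sends. Let $B^*(m)$ be the least cost at which Alice can output $\hat u$ and Bob can output $\hat v$ so that, for all positions and signs,
$$\Pr\{\sin\angle(\hat u,u)\vee\sin\angle(\hat v,v)\le1/2\}\ge2/3 .$$

### B. Prior Art and Its Limitations

Hadar, Liu, Polyanskiy and Shayevitz [5] showed that detecting a scalar correlation $\rho$ takes order $\rho^{-2}$ bits. This is closely related to the Gap-Hamming bound of Chakrabarti and Regev [6]. Sahasranand and Tyagi [7] obtained order $n/\rho^2$ for testing a vector against a scalar. Rahmani, Yassaee and Aref [8] studied the estimation of unstructured covariance matrices from split features, and Tan and Han [9] treated entrywise-sparse cross-covariances. None of these works addresses energy profiles.

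The interactive bounds in [5], [7] hold for unlimited samples, and no bound of that kind can give our result. With $Cn/\rho^2$ samples, $O(\log n)$ power iterations solve our problem while exchanging only $O(\rho^{-2}n\log n)$ numbers. A lower bound of order $nk/\rho^2$ must therefore use the scarcity of samples.

### C. Sketch and Pursue

The protocol has two stages.

1. **Asymmetric seeding.** Alice sends part of a random subset of her columns, which Bob searches for a correlated block.
2. **Pursuit.** The parties enlarge their supports as in [1], doubling the size in each round.

> **Algorithm 1 (Sketch and Pursue).** Parameters: $q,n',m'$.
>
> 1. Alice sends the first $m'$ entries of $n'$ uniformly chosen columns.
> 2. Bob forms their sample cross-covariance $\hat\Sigma'$ with the same rows of $Y$. He maximizes $a^\top\hat\Sigma'\hat v$ over $q$-sparse unit vectors $a,\hat v$. Set $t\leftarrow q$.
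> 3. Set $t\leftarrow 2t\wedge k$.
> 4. Bob sends $Y\hat v$. Alice computes the unit vector $\hat u\propto\mathcal H_t(X^\top Y\hat v)$.
> 5. Alice sends $X\hat u$. Bob computes the unit vector $\hat v\propto\mathcal H_t(Y^\top X\hat u)$.
> 6. If $t<k$, return to line 3. Otherwise output $\hat u,\hat v$.

Each transmitted number is rounded to $O(\log n)$ bits. The parties may exchange roles. The running time is polynomial when $q$ is bounded.

## III. Results

### A. Profile Parameterization

**Definition 1 (Structure functions [1], [2]).** Let $E_u(p)=\sum_{i\le p}u_{(i)}^2$ and $s_u(p)=1/E_u(p)$, and likewise for $v$.

Since the magnitudes are sorted, $p\,s_u(p)$ is nondecreasing. It is at most $k$ for $p\le k$.

**Definition 2 (Seeding cost).** For $M\ge k$, let $t(M)$ be the largest $t\le k$ with $t\,s_u(t)s_v(t)>M$, or $0$ if there is none. Call $(p,q)$ *feasible* if
$$t(M)<p,q\le k\qquad\text{and}\qquad(p\vee q)\,s_u(p)s_v(q)\le M .$$
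Define
$$\Gamma(M)=\min_{(p,q)\text{ feasible}}(p\wedge q)\,s_u(p)s_v(q).$$

Thus $t(M)$ is the last support size at which the condition behind (1) fails. The function $\Gamma$ is nonincreasing, and $(k_u,k_v)$ is always feasible. Hence
$$s_u(1)\wedge s_v(1)\le\Gamma(M)\le k_u\wedge k_v.\tag{2}$$

### B. Main Guarantees

**Theorem 1 (Achievability).** *There is an absolute constant $C_1$ with the following property. Suppose $m\le n$ and $M:=\rho^2m/(C_1\log^2n)\ge k$. With suitable parameters, Algorithm 1 uses at most*
$$C\,\frac n{\rho^2}\,\Gamma(M)\log^4n$$
*bits. With probability at least $1-Cn^{-c}$, both sine errors are at most $C\sqrt{k\log n/(\rho^2m)}$.*

**Theorem 2 (Converse).** *There is an absolute constant $C_0$ with the following property. Fix $\eta,\bar\rho\in(0,1)$ and let $m\ge m_0(\eta,\bar\rho)$. Suppose $\rho\le\bar\rho$, $\rho^2m\ge k$ and $m^{C_0/\eta^2}\le n\le e^m$. Then, for every pair of profiles,*
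$$B^*(m)\ \ge\ m^{-\eta}\,\frac n{\rho^2}\,\Gamma(m^{\eta}\cdot\rho^2m).$$

For flat signals, (2) gives $\Gamma=k_u\wedge k_v$ at every sample size. In the balanced case the cost is about $nk/\rho^2$, which is the size of a whole view at the minimax sample size. Within the range of Theorem 2, neither interaction nor additional samples reduce this cost by more than a factor $m^\eta$.

### C. Power-Law Phase Transition

**Corollary 1.** *Let $k_u=k_v=k\to\infty$, with $u_{(i)}^2\propto i^{-\alpha_u}$ and $v_{(i)}^2\propto i^{-\alpha_v}$ for $i\le k$. Fix $\rho\in(0,1)$, $y\ge0$ and $0\le\alpha_u\le\alpha_v<1$. Suppose that*
$$m=k^{1+y+o(1)},\qquad \frac{m}{k\log^2n}\to\infty,\qquad\frac{\log n}{\log k}\to\infty,\qquad\log n=k^{o(1)}.$$
*Then $B^*(m)=n\,k^{\omega+o(1)}$, where, with $1/0=\infty$,*
$$\omega=1-\alpha_v+(1-\alpha_v-y)_+\min\Big\{\frac{\alpha_v}{1-\alpha_v},\ \frac{1-\alpha_u}{\alpha_u}\Big\}.$$

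At the minimax sample exponent $y=0$, there are two regimes.

- **Incompressible regime ($\alpha_u+\alpha_v\le1$).** Here $\omega=1$. Sending an entire view is optimal up to a factor $k^{o(1)}$.
- **Compressible regime ($\alpha_u+\alpha_v>1$).** Here $\omega=(1-\alpha_v)/\alpha_u<1$. This exponent is attained with $q=1$, and hence in polynomial time.

### D. Recovery from a Known Anchor

The sample size (1) is itself a threshold, for every pair of profiles.

**Corollary 2.** *Assume the hypotheses of Theorem 2, and reveal the positions of $u_{(1)}$ and $v_{(1)}$ to both parties. If $\rho^2m\ge C\Phi\log n$, then $O(m\log^2n)$ bits suffice. If $\rho^2m<m^{-\eta}\Phi$, then at least $n/\rho^2$ bits are necessary.*

## IV. Proofs of Main Results

The converse is a rectangle bound in the tradition of [6], [10]. We start from a null model and insert the signal coordinates one at a time. We show that a typical transcript retains an inverse-polynomial fraction of its probability throughout.

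### A. Foundational Propositions

Let $\gamma$ be standard Gaussian measure. Function norms and inner products refer to $\gamma$. Write $f_\ell$ for the degree-$\ell$ Hermite component of $f$, and $f_{[1,D]}=f_1+\dots+f_D$. Let $\Lambda_\delta$ be the density of a $\delta$-correlated Gaussian pair relative to $\gamma\otimes\gamma$. It is the kernel of $T_\delta f=\sum_\ell\delta^\ell f_\ell$.

**Proposition 1 (One-sided level inequality).** *Let $D\ge2$ be even and $G\ge2$. In any dimension, probability densities $f,g$ with $\|f\|_2,\|g\|_2\le e^G$ satisfy*
$$\langle f_D,g_D\rangle\ge-C\,G^{D/2},$$
*where $C$ depends only on $D$.*

At level two, this one-sided gain underlies [6] and is explicit in Eldan [11]. We need large $D$ because the errors of up to $2k$ insertions add.

**Proposition 2 (Cost of one insertion).** *For each even $D\ge2$ there is $C_D$ such that the following holds. If $f,g\ge0$ are in $L^2$, $G\ge2$ and $0\le\delta\sqrt G\le\theta\le1/C_D$, then*
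$$\langle f,T_\delta g\rangle\ge\|g\|_1\Big[(1-C_D\theta^D)\|f\|_1-C_D\theta\|f_{[1,D]}\|_2\Big]-C_De^{-G}\|f\|_2\|g\|_2 .$$

**Standing assumptions.** Fix $\epsilon\in(0,1)$. Let $K=m^\epsilon$, and let $D$ be the least even integer that is at least $8/\epsilon$. Put $M=K^2\rho^2m$ and $t=t(M)$. Assume
$$\rho\le\bar\rho,\qquad k\le\rho^2m,\qquad m^{3D^2}\le n\le e^m,\qquad1\le F\le\frac{\Gamma(M)}{\rho^2K^4}.\tag{3}$$
Fix a deterministic protocol of cost at most $nF$. In the converse, constants depend only on $\epsilon$ and $\bar\rho$, and $m$ is sufficiently large.

Call the $t$ largest entries of each vector its *head*. Put $u^0=\sum_{i\le t}u_{(i)}\mathbf e_i$, and define $v^0$ likewise. Let $\mathcal I$ be the disjoint union of the remaining nonzero coordinates of the two profiles. We compare two laws.

- Under $P_0$, the cross-covariance is $\rho u^0v^{0\top}$.
- Under $P_1$, the heads are completed to $u,v$. Within each view, the remaining entries receive uniform signs and distinct uniform positions outside $\{1,\dots,t\}$.

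**Drifts.** Under a reference law $Q$, let $X(s)$ and $Y(s)$, $0\le s\le1$, be independent $m\times n$ Brownian motions whose endpoints are the inputs. Set
$$s_0=\sqrt{\bar\rho},\qquad\rho'=\rho/s_0,\qquad\bar X=X(s_0)/\sqrt{s_0},\qquad\bar Y=Y(s_0)/\sqrt{s_0}.$$
Let $L(a,a')$ be the likelihood ratio that gives the rows of $(\bar X,\bar Y)$ cross-covariance $\rho'aa'^\top$ and identity marginals. Under $L(a,a')\,Q$, the inputs have cross-covariance $\rho aa'^\top$. This realizes $P_0$ and $P_1$ on path space.

A transcript $\pi$ corresponds to a rectangle $\mathcal A\times\mathcal B$ of inputs. We discard null rectangles. Under $Q(\cdot\mid\pi)$ the two paths are independent, and $X$ is a Brownian motion with the Föllmer drift [12]
$$b(s)=\frac{\mathbb E[X(1)-X(s)\mid X(s),\,X(1)\in\mathcal A]}{1-s}.$$
View its columns $b_j$ as elements of $\mathbb H=L^2([0,s_0];\mathbb R^m)$, and put $S(a)=\sum_ja_jb_j$. Informally, $\|S(a)\|^2$ measures what $\pi$ reveals about $Xa$. Bob's objects are defined in the same way.

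**Proposition 3 (Regular paths).** *Call Alice's path regular if:*

- *(R1) $\sum_j\|b_j\|^2\le C_RnF$.*
- *(R2) $\max_j\|b_j\|^2\le C_Rm$ and $\|S(u^0)\|^2\le C_Rm\|u^0\|^2$.*
- *(R3) $n^{-1}\sum_j\langle b_j,w\rangle^D\le C_R$ for every unit $w\in\mathbb H$.*
- *(R4) $|n^{-1}\sum_j\mathsf p(\bar X_j)-\int\mathsf p\,d\gamma|\le m^{-2}\|\mathsf p\|_2$ for every polynomial $\mathsf p$ of degree at most $2D^2$.*

*For a suitable constant $C_R\ge1$, both paths are regular with $P_0$-probability at least $4/5$.*

A protocol may spend far more than $F$ bits on some columns, and may choose those columns after seeing the data. To handle this, we sort columns into *types*. Let $F_\tau=2^\tau K^2F$ for $0\le\tau\le\bar\tau$, where $\bar\tau$ is least with $F_*:=F_{\bar\tau}\ge C_Rm$. Put
$$\beta_\tau=2^{-\tau}/K\quad(\tau\ge1),\qquad\beta_0=1-\frac1m-\sum_{\tau\ge1}\beta_\tau .$$
By (2) and (3), $F_0<m$. Hence $F_*\le Cm$, $\bar\tau\le C\log m$ and $\beta_\tau\ge1/m$.

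**Proposition 4 (Moment-matching types).** *For each regular path there are distributions $\mu_0,\dots,\mu_{\bar\tau}$ on $\{1,\dots,n\}$ with $\sum_\tau\beta_\tau\mu_\tau(j)\le1/n$ for all $j$. If $j\sim\mu_\tau$, then:*

- *$\bar X_j$ has exactly the moments of $\gamma$ up to degree $2D$.*
- *$\|b_j\|^2\le F_\tau$.*
- *$\mathbb E\langle b_j,w\rangle^2\le C\|w\|^2$ for every $w\in\mathbb H$.*

Now assign a type $\tau_i$ to each $i\in\mathcal I$. For $H\subset\mathcal I$, let $H_u$ be Alice's part, and define
$$e_u(H)=E_u(t)+\sum_{i\in H_u}u_{(i)}^2,\qquad d_u(H)=F_*E_u(t)+\sum_{i\in H_u}u_{(i)}^2F_{\tau_i}.$$
Define $e_v,d_v$ likewise, and let $N(H)=\sum_{i\in H}\log(1/\beta_{\tau_i})$. We use $0/0=0$.

**Proposition 5 (Insertion order).** *Give each assignment of types the weight $\prod_i\beta_{\tau_i}$. Assignments of total weight at least $1/32$ admit an ordering $i_1,i_2,\dots$ of $\mathcal I$ with the following property. Let $H_h=\{i_1,\dots,i_h\}$, and let $\Delta_h$ be the increase in $e_ue_v$ from $H_{h-1}$ to $H_h$. Then, with all set functions evaluated at $H_h$,*
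$$h\Delta_h\le C,\qquad\rho^2\Delta_h\Big(F_{\tau_{i_h}}+\frac{d_u}{e_u}+\frac{d_v}{e_v}+N\Big)\le\frac{C\log m}K.\tag{4}$$

### B. Proof of Theorem 1

We use the standard bound in [1, Proposition 1]. With probability $1-Cn^{-c}$, every $t\times t$ block of $X^\top Y/m-\rho uv^\top$ with $t\le2k$ has norm at most $\varepsilon_t=C\sqrt{t\log n/m}$. The same holds for $q\times q$ blocks with $m'$ in place of $m$. We may also assume that all data entries have magnitude at most $n$. Rounding to multiples of $n^{-5}$ then changes each bilinear form by at most $1/n$, which we absorb into these bounds.

**1. Seeding.** Take any feasible $(p,q)$, and assume by symmetry that $p\ge q$. If $E_u(q)\ge E_u(p)/2$, put $p'=q$. Otherwise, since $\sum_{q<i\le p}1/i\le\log n$, there is $p'\in(q,p]$ with $p'u_{(p')}^2\ge E_u(p)/(2\log n)$. Set
$$n'=n\wedge\Big\lceil\frac{16nq\log n}{p'}\Big\rceil,\qquad m'=\Big\lceil\frac{C_1p's_u(p)s_v(q)\log^2n}{\rho^2}\Big\rceil\le m .$$

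By Chernoff's bound, with probability at least $1-n^{-2}$ the chosen columns contain $q$ of the top $p'$ coordinates. Let $\lambda$ be the largest norm of $u$ on $q$ chosen columns. In either case $\lambda^2\ge qE_u(p)/(2p'\log n)$. Optimality in line 2 gives
$$\rho\lambda|\langle\hat v,v\rangle|\ge\rho\lambda\sqrt{E_v(q)}-C\sqrt{q\log n/m'}\ge\tfrac12\rho\lambda\sqrt{E_v(q)} .$$
This stage uses $O(n'm'\log n)=O(\rho^{-2}nq\,s_u(p)s_v(q)\log^4n)$ bits.

**2. Pursuit.** Suppose $\hat v$ is $t$-sparse and $|\langle\hat v,v\rangle|\ge\frac12\sqrt{E_v(t)}$. Let $t'=2t\wedge k$. Alice's update maximizes $a^\top X^\top Y\hat v$ over $t'$-sparse unit vectors, so
$$|\langle\hat u,u\rangle|\ge\sqrt{E_u(t')}-\frac{2\varepsilon_{t'}}{\rho|\langle\hat v,v\rangle|}\ge\tfrac12\sqrt{E_u(t')}.$$
Here we used $E_v(t)\ge E_v(t')/2$ and $\rho^2m\ge Ct's_u(t')s_v(t')\log n$. The latter holds because $t'>t(M)$. The same argument applies to Bob, so the invariant persists. This stage uses $O(m\log^2n)$ bits.

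**3. Final error.** In the last round, $\hat u$ maximizes $\langle a,\lambda'u+z\rangle$, where $\lambda'\ge c\rho$ after fixing a sign and $z$ is the noise. Comparison with $a=u$ gives
$$\tfrac12\lambda'\|\hat u-u\|^2\le\langle z,\hat u-u\rangle\le\varepsilon_{2k}\|\hat u-u\|.$$
The argument for $\hat v$ is the same. Choosing $(p,q)$ optimally completes the proof. ∎

### C. Proof of Theorem 2

Steps 1–4 show that, under (3), every set $\mathcal T$ of transcripts satisfies
$$P_1(\mathcal T)\ge cm^{-4}\big(P_0(\mathcal T)-\tfrac14\big).\tag{5}$$

**1. A weighted likelihood ratio.** Fix $\pi$, and fix an assignment and an ordering from Proposition 5. Draw the paths from $Q(\cdot\mid\pi)$. Given regular paths, independently give each $i\in\mathcal I$ a uniform sign and a position drawn from its owner's $\mu_{\tau_i}$. An owner whose path is irregular draws positions uniformly. Alice's variables are independent of Bob's.

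Let $u^h,v^h$ consist of the heads and the entries in $H_h$, and let $a_h$ be the magnitude of $i_h$. Define deterministic numbers recursively by
$$
\begin{aligned}
r_{u,h}&=\Big(2d_u(H_h)+\frac{m+|(H_h)_u|}{m^2}\Big)^{1/2}+C_3\sum_{l\le h:\ i_l\text{ is Alice's}}a_l\theta_l,\\
G_h&=C_2\Big(F_{\tau_{i_h}}+\frac{r_{u,h-1}^2}{e_u(H_h)}+\frac{r_{v,h-1}^2}{e_v(H_h)}+N(H_h)+\log m\Big),\\
\theta_h^2&=\rho'^2\Delta_hG_h/(1-\bar\rho).
\end{aligned}
$$
Define $r_{v,h}$ symmetrically. If $\Delta_h=0$, set $\theta_h=0$ and leave $G_h$ undefined. The constants $C_2,C_3$ are chosen in Step 3.

If Alice's path is regular and her positions in $H_h$ are distinct and avoid the head, put
$$\phi_h=\big(r_{u,h}^2-\|S(u^h)\|^2\big)_+ .$$
Otherwise put $\phi_h=0$. Define $\chi_h$ in the same way for Bob, and let
$$Z_h=\mathbb E\big[\phi_h\,\chi_h\,L(u^h,v^h)\big].$$
The weights discard configurations in which the transcript reveals much about the partial canonical variates.

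**2. The radii stay small.** Put $\Theta_h=\sum_{l\le h}\theta_l^2$. Cauchy–Schwarz gives
$$r_{u,h}^2\le4d_u(H_h)+4/m+2C_3^2e_u(H_h)\Theta_h .$$
Combine this with (4), $F_\tau\ge1$ and $\Delta_h\le e_u(H_h)\wedge e_v(H_h)$. We obtain
$$\theta_h^2\le C\log^2m/K+C\Delta_h\Theta_{h-1}.$$
Since $\sum_h\Delta_h\le1$, iteration gives $\Theta_h\le Ch\log^2m/K$. Using $h\Delta_h\le C$, we conclude that
$$\theta_h^2\le C\log^2m/K,\qquad C_D\theta_h^D\le m^{-2},\qquad r_{u,h}^2,\ r_{v,h}^2\le Cm.\tag{6}$$

**3. One insertion.** We claim that
$$Z_h\ge(1-m^{-2})Z_{h-1}-m^{-10}.\tag{7}$$
By symmetry, let $i_h$ be Alice's, so that $\chi_h=\chi_{h-1}$. Write $\tau,j,\sigma$ for its type, position and sign. Abbreviate $a=a_h$, $\theta=\theta_h$, $r=r_{u,h-1}$, $r_+=r_{u,h}$ and $S=S(u^{h-1})$.

*Step 3a: The growing radius absorbs the fluctuation.* Put $\tilde\phi=\phi_h\mathbf 1\{\phi_{h-1}>0\}$. Let $\mathrm{av}$ and $\mathrm{sd}$ be its mean and standard deviation over $(j,\sigma)$, with everything else fixed.

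Suppose $\phi_{h-1}>0$, so that $\|S\|\le r$. Unless $j$ is already occupied,
$$\tilde\phi=\big(r_+^2-\|S\|^2-2a\sigma\langle S,b_j\rangle-a^2\|b_j\|^2\big)_+ .$$
An occupied position has probability at most $k/(n\beta_\tau)\le m^2/n$. By (6), it changes this expression by at most $m^{-3}$ in $L^2$. Proposition 4 therefore gives
$$\mathrm{av}\ge r_+^2-\|S\|^2-a^2F_\tau-m^{-3},\qquad\mathrm{sd}\le Car+a^2F_\tau+m^{-3}.$$
By construction, $r_+^2-r^2\ge2a^2F_\tau+m^{-2}+C_3ar\theta$. For $C_3$ large enough, it follows that
$$\mathrm{av}-2C_D\theta\,\mathrm{sd}\ge\phi_{h-1}.\tag{8}$$
This also holds when $\phi_{h-1}=0$. If $\Delta_h=0$, both likelihood ratios equal one and (8) proves (7). Assume from now on that $\Delta_h>0$.

*Step 3b: Factoring the likelihood ratio.* Append to Alice's path an independent Brownian column, which has zero drift. On the support of the weights, define
$$w=u^{h-1}+\sqrt{1-\bar\rho}\,a\,\mathbf e_{n+1},\qquad\xi=\frac{\bar Xw}{\|w\|},\qquad x=\sigma\bar X_j,\qquad y=\frac{\bar Yv^h}{\|v^h\|}.$$
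The extra column ensures $\|w\|^2\ge(1-\bar\rho)e_u(H_h)$. Put
$$\varrho=\rho'\|w\|\|v^h\|,\qquad\delta=\frac{\rho'a\|v^h\|}{\sqrt{1-\varrho^2}},\qquad\zeta=\frac{y-\varrho\xi}{\sqrt{1-\varrho^2}} .$$
The numbers $\varrho,\delta$ are deterministic, with $\varrho^2\le\bar\rho$ and $\delta\sqrt{G_h}\le\theta$.

Gaussian conditioning gives
$$L(w,v^h)=\Lambda_\varrho(\xi,y),\qquad L(w+a\sigma\mathbf e_j,v^h)=\Lambda_\varrho(\xi,y)\Lambda_\delta(x,\zeta).$$
Both are defined because $\rho'^2(2-\bar\rho)<1$. Averaging over the extra column turns them into $L(u^{h-1},v^h)$ and $L(u^h,v^h)$, respectively.

*Step 3c: Applying Proposition 2.* Let $f$ be the density of $(\xi,x)$ under the measure weighted by $\tilde\phi$. Let $g$ be the density of $y$ under the measure weighted by $\chi_h$.

Since $\mu_\tau\le1/(n\beta_\tau)$, replacing all positions by uniform ones costs a total factor $e^{N(H_h)}$. For fixed positions and signs, Lemma 3 in Appendix A applies. Hence
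$$\|f\|_2\|g\|_2\le m^3\exp\Big(N(H_h)+\frac{F_\tau}2+\frac{r^2}{2(1-\bar\rho)e_u(H_h)}+\frac{r_{v,h-1}^2}{2e_v(H_h)}\Big).$$
Choose $C_2$ so that $C_De^{-G_h}\|f\|_2\|g\|_2\le m^{-10}$.

Put $f^\xi=f(\xi,\cdot)$ and $g^\xi(\zeta)=g(\varrho\xi+\sqrt{1-\varrho^2}\,\zeta)$, so that $\|g^\xi\|_1=T_\varrho g(\xi)$. Step 3b gives
$$Z_h\ge\int\langle f^\xi,T_\delta g^\xi\rangle\,d\gamma(\xi),\qquad Z_{h-1}=\mathbb E[\phi_{h-1}T_\varrho g(\xi)].$$

Let $\mathsf p_\xi$ be $f^\xi_{[1,D]}$ normalized in $L^2$, or zero if that component vanishes. By Proposition 4, $\mathsf p_\xi(x)$ has mean zero and variance at most one over $(j,\sigma)$. Therefore
$$\int\|f^\xi_{[1,D]}\|_2\,T_\varrho g\,d\gamma=\mathbb E[\tilde\phi\,\mathsf p_\xi(x)T_\varrho g(\xi)]\le\mathbb E[\mathrm{sd}\cdot T_\varrho g(\xi)].$$
Similarly, $\int\|f^\xi\|_1T_\varrho g\,d\gamma=\mathbb E[\mathrm{av}\cdot T_\varrho g(\xi)]$.

Apply Proposition 2 for each $\xi$, and integrate its last term by Cauchy–Schwarz. This yields
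$$Z_h\ge\mathbb E\big[\big((1-m^{-2})\,\mathrm{av}-C_D\theta\,\mathrm{sd}\big)T_\varrho g(\xi)\big]-m^{-10}.$$
Together with (8), this proves (7).

**4. Summation.** By (R2), $\phi_0,\chi_0\ge1/m$ on regular paths. Thus
$$Z_0\ge m^{-2}P_0(\pi,\text{both regular})/Q(\pi).$$
There are at most $2m$ insertions, so (7) gives $Z_{|\mathcal I|}\ge Z_0/2-2m^{-9}$.

The position law of $P_1$ dominates independent uniform positions restricted to the collision-free event. By Proposition 4, the uniform law dominates $\sum_\tau\beta_\tau\mu_\tau$. Sum over the assignments of Proposition 5 and use $\phi_h\chi_h\le Cm^2$. We get
$$P_1(\pi)\ge cm^{-4}\big[P_0(\pi,\text{both regular})-4m^{-7}Q(\pi)\big].$$
Summing over $\pi\in\mathcal T$ and using Proposition 3 proves (5). By averaging over the coins, (5) also holds for randomized protocols.

**5. From estimation to testing.** Write $\Gamma=\Gamma(m^\eta\rho^2m)$. Suppose an estimator uses $m$ samples and $B<m^{-\eta}n\Gamma/\rho^2$ bits. Consider $P_0$ and $P_1$ for any head size $t$ with $E_u(t),E_v(t)\le1/9$.

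Run the estimator, normalize its outputs, and delete their first $t$ coordinates. On a fresh sample, the two resulting projections are independent under $P_0$. Under $P_1$, if the estimator succeeded, their correlation has magnitude at least $\rho(\sqrt3/2-1/3)^2\ge\rho/4$.

Exchanging the signs of the projections on $C\rho^{-2}\log m$ fresh samples distinguishes these cases with error $m^{-8}$. Repeat the procedure $C\log m$ times, and report $P_1$ if any repetition finds a correlation. This test has both errors at most $m^{-7}$. It uses $\tilde m=\lceil Cm\log^2m\rceil$ samples and $\tilde B\le CB\log m+\tilde m$ bits.

*Case $\Gamma/\rho^2>m^{\eta/2}$.* Use the standing assumptions at sample size $\tilde m$, with $\epsilon=\eta/10$ and $F=m^{-\eta/2}\Gamma/\rho^2$. Then $K^4\le m^{\eta/2}$ and $M\le m^\eta\rho^2m$. So (3) holds if $C_0$ is large, and $\tilde B\le nF$.

If $t=t(M)\ge1$, then $ts_u(t)s_v(t)>M$, while $ts_u(t)$ and $ts_v(t)$ are at most $k$. Hence
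$$s_u(t)\wedge s_v(t)>M/k.\tag{9}$$
Both heads therefore have energy at most $K^{-2}$, and the test applies. The transcripts on which it reports $P_0$ violate (5).

*Case $\Gamma/\rho^2\le m^{\eta/2}$.* Now $\tilde B=o(n)$. Take $t=0$, so that $P_0=Q$ and $\mathbb E\,uu^\top=I_n/n$. Let $f,g$ be the densities of $Xu,Yv$ under $Q(\cdot\mid\pi)$. The entropic geometric Brascamp–Lieb inequality [12], [13] gives
$$\mathbb E_u\,\mathrm{KL}(f\gamma\,\|\,\gamma)\le n^{-1}\log(1/\gamma(\mathcal A)),$$
and likewise for Bob. The right side has mean at most $(\tilde B+1)/n$ over $\pi$.

We have $P_1(\pi)/Q(\pi)=\mathbb E_{u,v}\langle f,T_\rho g\rangle$ and
$$\langle f,T_\rho g\rangle\ge1-\|(1-f)_+\|_1-\|(1-g)_+\|_1.$$
By Pinsker's inequality, the two transcript laws are at total variation distance $o(1)$. This again contradicts the test. ∎

### D. Proof of Corollary 1

Here $s_u(p)\asymp(k/p)^{1-\alpha_u}$, and similarly for $v$. Since $\alpha_u\le\alpha_v$, giving the larger index to $u$ does not increase the order of $s_u(p)s_v(q)$. So write $p=k^{1-a}$ and $q=k^{1-b}$ with $0\le a\le b\le1$.

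For $M=k^{1+y+o(1)}$, feasibility requires
$$\alpha_ua+(1-\alpha_v)(1-b)\ge1-\alpha_v-y-o(1).$$
The objective has exponent $1-\alpha_v+(1-\alpha_u)a+\alpha_v(1-b)$. Comparing coefficients shows that this is at least $\omega-o(1)$. Apply Theorem 2 and let $\eta\downarrow0$, using the continuity of $\omega$ in $y$.

For the upper bound, take $M$ as in Theorem 1.

- If $\alpha_u+\alpha_v\le1$, take $p=k$ and the least $q$ with $ks_v(q)\le M$. Every $t\in[q,k]$ has $ts_u(t)s_v(t)\le M$, so the pair is feasible. It has $a=0$ and $b=(1\wedge\frac y{1-\alpha_v})+o(1)$.
- If $\alpha_u+\alpha_v>1$, then $\Phi\le Ck\le M$ and $t(M)=0$. Take $q=1$ and the largest feasible $p$. This pair has $b=1$ and $a=(1-\alpha_v-y)_+/\alpha_u+o(1)$.

Each choice attains $\omega$. ∎

### E. Proof of Corollary 2

For the upper bound, run only the pursuit stage, starting from the revealed coordinate of $v$. Steps 2 and 3 of the proof of Theorem 1 apply under (1).

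For the lower bound, put $M'=m^\eta\rho^2m<\Phi$, so that $t(M')\ge1$. Every feasible pair has objective at least $ps_u(p)\wedge qs_v(q)$. By monotonicity and (9), $\Gamma(M')\ge M'/k\ge m^\eta$. We are therefore in the first case of Step 5. Its hard instances have nonempty heads at fixed positions, so revealing the anchors changes nothing. Its bound is at least $n/\rho^2$. ∎

## V. Discussion

### A. Relationship to Bi-SEP

The structure functions and the pursuit stage come from [1], [2]. The seeding cost and the converse are new. Bi-SEP follows the diagonal $p=q$, which is natural when only the larger support size enters the sample requirement. Communication depends on the smaller size, so optimal seeds generally lie off the diagonal.

### B. Alternating and Streaming Algorithms

An iteration of the alternating truncated power method, or of penalized matrix decomposition, passes only $X\hat u$ and $Y\hat v$ between the views. Suppose these vectors have $O(\log n)$-bit entries and each initialization is random or uses one view. Theorem 2 then requires at least
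$$\frac{c\,n\,\Gamma(m^\eta\rho^2m)}{\rho^2m^{1+\eta}\log n}$$
iterations, summed over all restarts. This holds for any thresholding rule.

Likewise, consider an algorithm that reads the columns of $X$ and then those of $Y$, making $J$ passes with $W$ bits of memory. It yields a protocol of cost $O(JW)$, so $JW\gtrsim B^*(m)$.

### C. On the Dimension Condition

Some upper limit on $m$ in terms of $n$ is necessary, as Section II-B shows. Our condition $n\ge m^{C_0/\eta^2}$ is much stronger than that example requires, and we have not optimized $C_0$. The condition arises from (R4), which matches all moments up to degree $2D^2$. For a fixed relation $n=m^A$, the converse therefore loses a factor $m^{O(1/\sqrt A)}$. It says nothing when $n$ is comparable to $m$.

## VI. Conclusion

For every pair of energy profiles, we determined the communication cost of whitened rank-one SCCA in high dimension, up to subpolynomial factors in the sample size. The result gives unconditional meaning to the bilateral deadlock, the functional $\Phi$ and the transition at $\alpha_u+\alpha_v=1$.

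The main remaining question is whether the same formula holds, up to logarithms, when $n$ is a fixed power of $m$. The communication cost with unknown marginal covariances or several canonical pairs is also open.

## Appendix A. Basic Lemmas

Let $\mathrm{He}_\ell(y)$ be the Hermite tensor of order $\ell$. For a tensor $U$ and a partition $\mathcal P$ of its indices, let $\|U\|_{\mathcal P}=\sup\langle U,\bigotimes_{I\in\mathcal P}S_I\rangle$, the supremum being over $\|S_I\|_F\le1$.

**Lemma 1 (Latała [14]; this form is in [15]).** *For symmetric $U$ of order $\ell\ge1$ and $p\ge2$,*
$$\|\langle U,\mathrm{He}_\ell\rangle\|_p\le C_\ell\sum_{\mathcal P}p^{|\mathcal P|/2}\|U\|_{\mathcal P}.$$

The next lemma is a Gaussian relative of the level inequalities for global functions [16].

**Lemma 2.** *Let $G\ge2$, and let $g\le e^G$ be a probability density. Suppose that, under $\nu=g\gamma$, every unit linear form has density at most $2e^{1+s^2/4}$ at $s$, relative to the standard normal law. Then $\|g_\ell\|_p\le C_\ell\,p^{\ell/2}$ for $p\ge G$.*

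*Proof.* Under $\nu$, unit linear forms have bounded moments of each fixed order. We show by induction on $\ell$ that, for every $q\ge2$ and every tensor $S$,
$$\|\langle S,\mathrm{He}_\ell\rangle\|_{L^q(\nu)}\le C_{\ell,q}\,G^{\ell/4}\|S\|_F.\tag{10}$$
The case $\ell=0$ is trivial. Let $\varphi$ have norm at most one in the dual of $L^q(\nu)$, and put $U=\mathbb E_\nu[\varphi\,\mathrm{He}_\ell]$.

Suppose $\mathcal P$ has $j\ge1$ singletons. For unit vectors $w_i$ and $\|S\|_F\le1$,
$$\langle w_1\otimes\dots\otimes w_j\otimes S,\mathrm{He}_\ell(y)\rangle=\prod_{i\le j}\big(\langle w_i,y\rangle-\partial_{w_i}\big)\langle S,\mathrm{He}_{\ell-j}(y)\rangle .$$
The right side expands into boundedly many terms. Each is a product of unit linear forms and some $\langle S',\mathrm{He}_{\ell'}\rangle$ with $\ell'\le\ell-j$ and $\|S'\|_F\le C$. Hölder's inequality and the induction hypothesis give $\|U\|_{\mathcal P}\le CG^{(\ell-j)/4}$. Also $|\mathcal P|\le(\ell+j)/2$.

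If $\mathcal P$ has no singleton, then $|\mathcal P|\le\ell/2$ and $\|U\|_{\mathcal P}\le\|U\|_F$. For $p\ge G$, Lemma 1 now gives
$$\|\langle U,\mathrm{He}_\ell\rangle\|_p\le C\big(p^{\ell/4}\|U\|_F+p^{\ell/2}\big).\tag{11}$$

Since $g\le e^G$,
$$\|U\|_F^2=\mathbb E_\nu[\varphi\langle U,\mathrm{He}_\ell\rangle]\le e\,\|\langle U,\mathrm{He}_\ell\rangle\|_{qG}.$$
With (11), this gives $\|U\|_F\le CG^{\ell/4}$, which is (10) by duality. Finally take $\varphi=1$. Then $g_\ell=\langle U,\mathrm{He}_\ell\rangle/\ell!$, and (11) proves the lemma. ∎

**Lemma 3.** *Let $w_1,\dots,w_l$ be fixed orthonormal vectors. Under $Q(\cdot\mid\pi)$, restrict the law of $(\bar Xw_1,\dots,\bar Xw_l)$ to the event $\sum_i\|S(w_i)\|^2\le G$. The resulting measure has a density of $L^2$ norm at most $e^{G/2}$.*

*Proof.* The process $(X(s)w_i)_i$ is a Brownian motion $W$ plus a drift. Let $\tilde b$ be that drift on $[0,s_0]$, switched off once its energy reaches $G$. Put
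$$R=\exp\Big(\int\langle\tilde b,dW\rangle+\tfrac12\int\|\tilde b\|^2\Big).$$
By Girsanov's theorem, $W+\int\tilde b$ is Brownian under the law $\tilde Q$ with density $1/R$. It equals our process on the stated event. Moreover, $\mathbb E_{\tilde Q}R^2=\mathbb ER\le e^G$. By Cauchy–Schwarz, the restricted integral of any $\varphi\ge0$ is at most $e^{G/2}\|\varphi\|_2$. ∎

## Appendix B. Proofs of Propositions

### A. Proof of Proposition 1

Interpolation gives $\|f\|_{G/(G-1)}\le\|f\|_2^{2/G}\le e^2$. Hence
$$\int|\varphi|f\,d\gamma\le e^2\|\varphi\|_G,\tag{12}$$
and likewise for $g$. We show that, for a large constant $C_*$, the set $\mathcal U=\{f_D<-C_*G^{D/2}\}$ has measure less than $e^{-G}$.

Suppose not. We pass to a slice on which $\mathcal U$ is well spread, in the spirit of density restoration [17]. For a subspace $V$ and a point $z\in V$, put
$$\varpi(V,z)=\gamma_{V^\perp}\{y:z+y\in\mathcal U\}.$$
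Choose $(V,z)$ so that $\varpi(V,z)\exp(-\dim V-\|z\|^2/4)$ is at least half its supremum. Comparison with $V=\{0\}$ gives
$$\dim V+\|z\|^2/4\le G+1,\qquad\varpi(V,z)\ge e^{-G-1}.$$

Let $\tilde g$ be the normalized indicator of this slice in $V^\perp$. For a unit vector $w\in V^\perp$, its marginal along $w$ has relative density
$$\varpi(V+\mathbb Rw,\,z+sw)/\varpi(V,z)\le2e^{1+s^2/4}.$$
So Lemma 2 applies to $\tilde g$, with parameter $G+1$.

The kernel $\Lambda_\delta$ factors over $V\oplus V^\perp$. Therefore
$$\int f_D(z+y)\,\tilde g(y)\,d\gamma(y)=\int\kappa(x)f(x)\,d\gamma(x),\tag{13}$$
where $\kappa(x)$ is the coefficient of $\delta^D$ in $\Lambda_\delta(x_V,z)\sum_\ell\delta^\ell\tilde g_\ell(x_{V^\perp})$. Write $\sigma=\langle x_V,z\rangle$. Mehler's formula reads
$$\log\Lambda_\delta(x_V,z)=-\frac{\dim V}2\log(1-\delta^2)+\frac{2\delta\sigma-\delta^2(\|x_V\|^2+\|z\|^2)}{2(1-\delta^2)} .$$

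Set
$$R=\big(1+\dim V+\|x_V\|^2+\|z\|^2\big)^{1/2}+\sum_{\ell=1}^D|\tilde g_\ell(x_{V^\perp})|^{1/\ell}.$$
In the logarithm, the coefficient of $\delta$ is $\sigma$. For $j\ge2$, the coefficient of $\delta^j$ has magnitude at most $R^2\le R^j$. The series defining $\kappa$ thus has the form $e^{\delta\sigma}(1+\sum_{j\ge1}c_j\delta^j)$, with $|c_j|\le CR^j$ for $j\le D$.

Since $D$ is even, Young's inequality gives
$$\kappa\ge\frac{\sigma^D}{D!}-C\sum_{j=1}^DR^j|\sigma|^{D-j}\ge-CR^D .$$
Lemma 2 and Gaussian moment bounds give $\|R^D\|_G\le CG^{D/2}$. By (12), the right side of (13) is at least $-CG^{D/2}$, with $C$ independent of $C_*$. The left side is less than $-C_*G^{D/2}$. This is a contradiction for large $C_*$.

The same tail bound holds with any $G'\ge G$ in place of $G$. Integrating it gives $\|(f_D)_-\|_G\le CG^{D/2}$. Apply (12) for $g$ to $\langle f_D,g_D\rangle=\int f_D\,g\,d\gamma$. ∎

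### B. Proof of Proposition 2

For $R\ge1$ and $\ell\le D$, we have $(2+\log R)^{\ell/2}\le C(G^{\ell/2}+e^{-G}R)$. Normalize $f$ and $g$, and take $R=\|f\|_2\|g\|_2/(\|f\|_1\|g\|_1)$. Proposition 1 becomes
$$\langle f_D,g_D\rangle\ge-CG^{D/2}\|f\|_1\|g\|_1-Ce^{-G}\|f\|_2\|g\|_2.\tag{14}$$
In the same way, (12) and the hypercontractive bound $\|g_\ell\|_p\le p^{\ell/2}\|g_\ell\|_2$ give
$$\|g_\ell\|_2\le CG^{\ell/2}\|g\|_1+Ce^{-G}\|g\|_2.\tag{15}$$

Let $\psi(s)=\langle f,T_sg\rangle$. For $s\in[0,1/2]$ and $W\sim\gamma$, put $f^W(x)=f(\sqrt s\,W+\sqrt{1-s}\,x)$, and define $g^W$ likewise. Then $\psi(s+s')=\mathbb E\langle f^W,T_{s'/(1-s)}g^W\rangle$. Differentiating at $s'=0$ gives
$$\psi^{(D)}(s)=D!\,(1-s)^{-D}\,\mathbb E\langle f^W_D,g^W_D\rangle .$$
We have $\mathbb E\|f^W\|_1\|g^W\|_1=\psi(s)$ and $\mathbb E\|f^W\|_2\|g^W\|_2\le\|f\|_2\|g\|_2$. So (14) yields
$$\psi^{(D)}+\lambda^D\psi\ge-\varepsilon,\qquad\lambda=C\sqrt G,\quad\varepsilon=Ce^{-G}\|f\|_2\|g\|_2 .$$

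The fundamental solutions of the homogeneous equation are
$$y_\ell(s)=\sum_{j\ge0}\frac{(-\lambda^D)^js^{\ell+jD}}{(\ell+jD)!},\qquad0\le\ell<D .$$
For $\lambda s\le1$, these alternating series lie between $(1-(\lambda s)^D)s^\ell/\ell!$ and $s^\ell/\ell!$. In particular they are nonnegative. For $C_D$ large we have $\lambda\delta\le1$, and variation of constants gives
$$
\begin{aligned}
\psi(\delta)&=\sum_{\ell<D}\psi^{(\ell)}(0)y_\ell(\delta)+\int_0^\delta y_{D-1}(\delta-s)\,(\psi^{(D)}+\lambda^D\psi)(s)\,ds\\
&\ge\big(1-(\lambda\delta)^D\big)\|f\|_1\|g\|_1-\sum_{\ell=1}^{D-1}\delta^\ell\|f_\ell\|_2\|g_\ell\|_2-\varepsilon .
\end{aligned}
$$
Substituting (15) completes the proof. ∎

### C. Proof of Proposition 3

Since $\mathrm{KL}(P_0\|Q)\le Cm$, the entropy inequality gives, for every $Z\ge0$,
$$\mathbb E_{P_0}Z\le Cm+\log\mathbb E_Qe^Z.\tag{16}$$

*(R1).* Let $J=\sum_j\|b_j\|^2$, and let $W$ be the Brownian part of $X$ under $Q(\cdot\mid\pi)$. Itô's formula for $\log Q(X(1)\in\mathcal A\mid X(s))$ gives
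$$\int_0^{s_0}\langle b,dW\rangle+J/2\le\log(1/\gamma(\mathcal A)).$$
The variable $\exp(-\frac12\int\langle b,dW\rangle-J/8)$ has mean at most one. Hence $\mathbb E_Q[e^{J/8}\mid\pi]\le\gamma(\mathcal A)^{-1/2}$. Summing over the at most $2^{nF+1}$ transcripts gives $\mathbb E_Qe^{J/8}\le2^{nF+1}$. By (16), $\mathbb E_{P_0}J\le CnF$.

*(R2) and (R3).* Let $\mathsf N(Z)$ be any of the seminorms
$$\frac{\max_j\|Z_j\|}{\sqrt m},\qquad\frac{\|Zu^0\|}{\sqrt m\,\|u^0\|},\qquad\sup_{\|w\|=1}\Big(\frac1n\sum_j\langle Z_j,w\rangle^D\Big)^{1/D},$$
omitting the second if $t=0$. Each is $m^{-1/2}$-Lipschitz. Each has mean at most $C$ on a standard Gaussian matrix: the first because $\log n\le m$, and the third by Chevet's inequality. Gaussian concentration gives $\mathbb E\exp(cm\mathsf N^2)\le e^{Cm}$.

Under $Q$, $\sqrt{1-s}\,b(s)$ is a conditional expectation of a standard Gaussian matrix. Jensen's inequality and (16) give $\mathbb E_{P_0}\int_0^{s_0}\mathsf N(b(s))^2ds\le C$. Bounds on these integrals imply (R2) and, by Minkowski's inequality, (R3).

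*(R4).* Under $P_0$, the matrix $\bar X$ is standard Gaussian. Expand in an orthonormal basis of polynomials. The squared supremum of the error over $\|\mathsf p\|_2\le1$ has mean at most $(m+1)^{2D^2}/n=o(m^{-4})$.

Apply Markov's inequality to each of these bounds for both parties. ∎

### D. Proof of Proposition 4

Let $\mathcal C_0=\{j:\|b_j\|^2\le F_0\}$, and let $\mathcal C_\tau=\{j:F_{\tau-1}<\|b_j\|^2\le F_\tau\}$ for $\tau\ge1$. By (R2), these sets partition the columns. By (R1), $|\mathcal C_\tau|/n\le C\beta_\tau/K$ for $\tau\ge1$.

If $n^{-1}\sum_j\varphi_j^D\le C$, Hölder's inequality gives, uniformly in $\tau\ge1$,
$$\frac1n\sum_{j\in\mathcal C_\tau}(|\varphi_j|+\varphi_j^2)\le C(\beta_\tau/K)^{1-2/D}\le C\beta_\tau m^{4/D}/K=o(\beta_\tau).\tag{17}$$

Let $\deg\mathsf p\le2D$ and $\|\mathsf p\|_2=1$. Write $\mathsf p_j=\mathsf p(\bar X_j)$ and $\gamma(\mathsf p)=\int\mathsf p\,d\gamma$. By (R4) and hypercontractivity, the average of $\mathsf p_j^D$ is at most $C$, and that of $\mathsf p_j^2$ is at least $1/2$. Hölder's inequality and (17) then give $n^{-1}\sum_{\mathcal C_0}|\mathsf p_j|\ge c$.

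By the Hahn–Banach theorem, every linear functional of norm at most $c$ on these polynomials has the form $n^{-1}\sum_{\mathcal C_0}z_j\mathsf p_j$ with $|z_j|\le1$. We take the admissible $z$ of least Euclidean norm, which is a measurable choice. Apply this to
$$
\begin{aligned}
\mathcal L_\tau(\mathsf p)&=\gamma(\mathsf p)-\frac1n\sum_{\mathcal C_0}\mathsf p_j-\frac1{n\beta_\tau}\sum_{\mathcal C_\tau}\mathsf p_j\qquad(\tau\ge1),\\
\mathcal L_0(\mathsf p)&=\gamma(\mathsf p)-\frac1n\sum_{\mathcal C_0}\mathsf p_j+m\Big(\frac1n\sum_j\mathsf p_j-\gamma(\mathsf p)\Big).
\end{aligned}
$$
These functionals have norm $o(1)$ by (17) and (R4). With the resulting vectors $z^\tau$, set
$$w^\tau=\mathbf 1_{\mathcal C_\tau}+\beta_\tau(1+z^\tau)\mathbf 1_{\mathcal C_0}\quad(\tau\ge1),\qquad w^0=1-\frac{1+z^0}m\mathbf 1_{\mathcal C_0}-\sum_{\tau\ge1}w^\tau .$$

These weights are nonnegative and sum to at most one. Each $w^\tau$ is supported on $\mathcal C_0\cup\mathcal C_\tau$, and substitution shows $n^{-1}\sum_jw_j^\tau\mathsf p_j=\beta_\tau\gamma(\mathsf p)$. Take $\mu_\tau=w^\tau/(n\beta_\tau)$. The bound on $\mathbb E\langle b_j,w\rangle^2$ follows from (R3) and (17). ∎

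### E. Proof of Proposition 5

The total weight is $(1-1/m)^{|\mathcal I|}\ge1/16$. After normalization the types are independent, with $\Pr(\tau_i\ge1)\le2/K$ and $\mathbb EF_{\tau_i}\le CK^2F$. Apply Markov's inequality, with a union bound over dyadic $p$ and the bound $E_u(2p)\le2E_u(p)$. With probability at least $1/2$,
$$\sum_{i>t:\,\tau_i\ge1}u_{(i)}^2\le\frac CK,\qquad\sum_{t<i\le p\wedge k_u}u_{(i)}^2F_{\tau_i}\le CK^2F\,E_u(p)\log m\quad\text{for all }p,\tag{18}$$
and the same holds for $v$.

Fix such an assignment and a set $H\subset\mathcal I$ of size $h\ge1$. For $i\in H_u$, put $\Delta^i=u_{(i)}^2e_v$, and define $\Delta^i$ symmetrically on $H_v$. Let
$$\lambda_i=\rho^2\Delta^i\,(F_{\tau_i}+d_u/e_u+d_v/e_v).$$
We first show that
$$\sum_{i\in H}\lambda_i\le Ch\log m/K^2.\tag{19}$$

*Case $h\le t$.* Here $e_v\le2E_v(t)$ and $u_{(i)}^2\le E_u(t)/t$, and symmetrically. The definition of $t$ gives $\Delta^i\le2/M$. Thus $\lambda_i\le C\rho^2m/M=C/K^2$.

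*Case $h>t$.* The sum in (19) is at most $3\rho^2(d_ue_v+d_ve_u)$. By symmetry it suffices to bound $\rho^2d_ue_v$. Put $q=h\wedge k$. Then $q>t$ and $e_v\le3E_v(q)$. The pair $(q,q)$ is feasible, so there is a largest $p\in[q,k]$ for which $(p,q)$ is feasible. We split $d_u$ into three parts.

- For the head, if it is nonempty, $E_u(t)E_v(q)\le(q/t)E_u(t)E_v(t)\le q/M$.
- For $t<i\le p$, use (18) and $E_u(p)E_v(q)\le q/\Gamma(M)$.
- For $i>p$, maximality of $p$ gives $u_{(i)}^2E_v(q)\le E_u(i)E_v(q)/i\le1/M$.

By (3), these bounds give
$$\rho^2d_ue_v\le Ch\Big(\frac{\rho^2m}M+\frac{\rho^2K^2F\log m}{\Gamma(M)}\Big)\le\frac{Ch\log m}{K^2}.$$
This proves (19).

Now put $\omega_i=1/K+\mathbf 1\{\tau_i\ge1\}$ and $\Omega=\sum_{i\in H}\omega_i$. Then $h\le K\Omega$ and $N(H)\le C\Omega\log m$. By (18) and (19),
$$\sum_{i\in H}\omega_i\Delta^i\le C/K,\qquad\sum_{i\in H}\omega_i\lambda_i\le C\Omega\log m/K .$$
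Markov's inequality yields a single $i\in H$ with $\Delta^i\le C/(K\Omega)$ and $\lambda_i\le C\log m/K$. This coordinate satisfies (4) when placed last in $H$. Starting from $H=\mathcal I$, remove such coordinates one at a time, and then reverse the order. ∎
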